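# A SHORT PROOF OF THE CONVERGENCE GUARANTEE FOR HETEROGENEOUS MEAN-FIELD Q-LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit finite-net Q-learning for a cooperative population of labelled agents with common noise. Anonymous (2026) proved that this scheme converges almost surely and bounded the bias of its limit. We give a short, self-contained proof with the same assumptions and constants. The approximation bounds all follow from one comparison of two Bellman equations at two different states, so no regularity estimate for a value function has to be established first. The convergence of the iterates is proved directly, in place of an appeal to stochastic-approximation theory. A single coupling shows that Lipschitz kernels are asymptotically optimal. It also gives a rate, with no regularity assumption on near-optimal kernels.

## 1 INTRODUCTION

Consider a large team of agents, each with a fixed label in $I=[0,1]$ and an evolving state in $\mathcal X$. In the mean-field limit, a planner observes the joint law of label and state and chooses a kernel that assigns a random action to each agent. Laws and kernels both range over infinite-dimensional sets. To obtain a table, Anonymous (2026) keeps only the $L$-Lipschitz kernels, replaces both sets by finite nets, and runs asynchronous Q-learning.

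The main result of that paper, its Theorem 9, states that the table converges almost surely. It also bounds the distance from the limit to the optimal Q-function by an explicit discretisation error and a restriction error $g_L$. Its Theorem 7 adds that $g_L\to0$.

**Contributions.** We prove both statements in full (Theorems 6 and 5 below). The original proof estimates the regularity of each value function and then compares two value functions at the same state. We instead bound a single number,

$$M=\sup_{\mu,\mu'}\big\{v(\mu)-v'(\mu')-\Omega(\mathcal W(\mu,\mu'))\big\},$$

where $v,v'$ solve two Bellman equations, $\mathcal W$ is the Wasserstein distance, and $\Omega$ is an explicit penalty. If the second problem can imitate each action of the first at extra cost $\delta$, then $M\le\delta+\beta M$. This is Lemma 4. The two proofs compare as follows.

| Step | Anonymous (2026) | This paper |
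|---|---|---|
| Discretisation error | Arzelà–Ascoli, the maximum theorem, measurable couplings of kernels, regularity of $V_L$ and of $Q_L$, then a contraction estimate | Wasserstein duality and Lemma 4 |
| Restriction error | Disintegration, regularity of $V^\star$, a partition of unity, and the theorems of Lusin, Dugundji and Dini | One partition-of-unity coupling and Lemma 4 |
| Almost-sure convergence | Quoted from stochastic-approximation theory | Proved from martingale convergence |

The original paper remarks that a rate for $g_L$ needs extra regularity of near-optimal kernels. Theorem 5 gives a rate without it.

**Related literature.** The model combines the label–state formulation of Lacker and Soret (2023) with the common-noise control problem of Motte and Pham (2022); see Mekkaoui and Pham (2026). Q-learning on nets of laws was studied by Carmona et al. (2023) and Gu et al. (2021), and in a robust setting by Laurière et al. (2026). Discretisation rates are usually derived from regularity of the value function, as in Saldi et al. (2017). The algorithm, the main statement and the function $\Omega$ are due to Anonymous (2026). So are the elementary computations behind (14) and Appendix E, which we reprove.

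The devices we use have precedents. Doubling the variables is a classical route to error bounds for Hamilton–Jacobi equations (Crandall and Lions, 1984; Capuzzo Dolcetta and Ishii, 1984), and matching actions across states underlies lax bisimulation metrics (Taylor et al., 2008). Our coupling is a smooth version of the block approximation of Carlier et al. (2017), combined with a change of marginal as in Eckstein and Nutz (2022). Li et al. (1998) smooth copulas in a similar way.

Convergence of tabular Q-learning is due to Watkins and Dayan (1992), Jaakkola et al. (1994) and Tsitsiklis (1994). Regehr and Ayoub (2021) give an elementary account through action replay, and Belomestny et al. (2026) give one through martingale convergence. Our version absorbs the noise into the iterate, a standard device (Kushner and Yin, 2003), and we claim no novelty for that step.

## 2 PROBLEM FORMULATION

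### 2.1 RELAXED MEAN-FIELD CONTROL

Let $(\mathcal X,d)$ and $(A,d_A)$ be compact metric spaces. Give $Z:=I\times\mathcal X$ the metric $\rho((u,x),(u',x')):=|u-u'|+d(x,x')$, and give $Z\times A$ the metric $\rho+d_A$. Their diameters are $\Delta$ and $\Delta_A=\Delta+\operatorname{diam}A$. We write $\mathcal W$ for the 1-Wasserstein distance.

The idiosyncratic noise $e$ and the common noise $\epsilon^0$ take values in standard Borel spaces and have laws $\varrho$ and $\varrho^0$. The discount factor is $\beta\in(0,1)$. The reward $f(z,a,\nu)\in\mathbb R$ and the transition $F(z,a,\nu,e,e^0)\in\mathcal X$ are Borel maps, where $\nu\in\mathcal P(Z\times A)$. The following assumption is in force throughout.

**Assumption 1.** The function $f$ is bounded. For all arguments, with $D:=\rho(z,z')+d_A(a,a')+\mathcal W(\nu,\nu')$,

$$|f(z,a,\nu)-f(z',a',\nu')|\le L_fD,\qquad \int d\big(F(z,a,\nu,e,e^0),F(z',a',\nu',e,e^0)\big)\,\varrho(\mathrm de)\le L_FD.$$

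Fix $\lambda\in\mathcal P(I)$. The state space $\mathcal S$ consists of the laws on $Z$ with label marginal $\lambda$. A *joint law* is a law on $Z\times A$ with label marginal $\lambda$. For a joint law $\nu$, let $((U,X),a,e)$ have law $\nu\otimes\varrho$ and put

$$\bar f(\nu):=\mathbb E f((U,X),a,\nu),\qquad \bar F(\nu,e^0):=\operatorname{Law}\big(U,F((U,X),a,\nu,e,e^0)\big)\in\mathcal S.$$

By Fubini's theorem, $\bar F(\nu,\cdot)$ is Borel.

Let $\mathcal K$ be the set of Borel kernels $\pi:Z\to\mathcal P(A)$. For $L\ge0$, let $\mathcal K_L$ be the subset of kernels that are $L$-Lipschitz for $\mathcal W$, with distance $d_\infty(\pi,\pi'):=\sup_z\mathcal W(\pi(z),\pi'(z))$. Playing $\pi$ at $\mu\in\mathcal S$ produces the joint law $\mu\otimes\pi:=\mu(\mathrm dz)\pi(z)(\mathrm da)$.

### 2.2 INTEGRATED Q-FUNCTION

For a bounded Borel function $v$ on $\mathcal S$ and a joint law $\nu$, set

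$$G_v(\nu):=\bar f(\nu)+\beta\,\mathbb E\,v(\bar F(\nu,\epsilon^0)).\tag{1}$$

**Definition 2 (Menus).** A *menu* $\mathcal C$ assigns a nonempty set $\mathcal C(\mu)$ of joint laws to each $\mu\in\mathcal S$. A bounded Borel function $v$ *solves* $\mathcal C$ if $v(\mu)=\sup_{\nu\in\mathcal C(\mu)}G_v(\nu)$ for every $\mu$.

The laws in $\mathcal C(\mu)$ need not have $Z$-marginal $\mu$. This freedom lets us treat the finite table as a menu too.

**Proposition 3 (Value functions).** *The menus*

$$\mathcal C^\star(\mu):=\{\mu\otimes\pi:\pi\in\mathcal K\},\qquad \mathcal C_L(\mu):=\{\mu\otimes\pi:\pi\in\mathcal K_L\}$$

*have unique solutions $V^\star$ and $V_L$. If $L\le L'$, then $V_L\le V_{L'}\le V^\star$.*

The proof is in Appendix A. These are the full and restricted value functions of Anonymous (2026), since they solve the same Bellman equations. Define

$$Q^\star(\mu,\pi):=G_{V^\star}(\mu\otimes\pi),\qquad Q_L(\mu,\pi):=G_{V_L}(\mu\otimes\pi),\qquad g_L:=\|V^\star-V_L\|_\infty.$$

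By (1),

$$0\le Q^\star-Q_L\le\beta g_L.\tag{2}$$

## 3 COMPARISON AND LIPSCHITZ POLICY RESTRICTION

For $L\ge0$, put $c_L:=2L_f(1+L)$ and $K_L:=(1+2L_F)(1+L)$. We use one penalty for states and one for joint laws:

$$\Omega_L(r):=c_L\sum_{t\ge0}\beta^t\min\{K_L^tr,\Delta\},\qquad \omega_L(r):=c_0r+\beta\,\Omega_L(K_0r).\tag{3}$$

Both are nondecreasing and subadditive, term by term, and both tend to $0$ as $r\to0$. Separating the term $t=0$ gives $\Omega_L(r)=\omega_L((1+L)r)$ for $r\le\Delta$. Therefore

$$\omega_L\big((1+L)r+h\big)\le\Omega_L(r)+\omega_L(h)\qquad(0\le r\le\Delta,\ h\ge0).\tag{4}$$

Fix any $\alpha_L\in(0,1]$ and $C_{V,L}$ such that $\Omega_L(r)\le C_{V,L}r^{\alpha_L}$ for all $r\ge0$. Appendix E verifies the particular pairs chosen by Anonymous (2026). With $C_{Q,L}:=c_L\Delta_A^{1-\alpha_L}+\beta C_{V,L}K_L^{\alpha_L}$, we have

$$\omega_L((1+L)r)=c_Lr+\beta\,\Omega_L(K_Lr)\le C_{Q,L}r^{\alpha_L}\qquad(0\le r\le\Delta_A).\tag{5}$$

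**Lemma 4 (Comparison).** *Let $v$ and $v'$ solve menus $\mathcal C$ and $\mathcal C'$, and let $L,\delta\ge0$. Suppose that, for all $\mu,\mu'\in\mathcal S$, each $\nu\in\mathcal C(\mu)$ has a partner $\nu'\in\mathcal C'(\mu')$ with*

$$\omega_L(\mathcal W(\nu,\nu'))\le\Omega_L(\mathcal W(\mu,\mu'))+\delta.\tag{6}$$

*Then, for all $\mu,\mu'\in\mathcal S$ and all joint laws $\nu,\nu'$,*

$$v(\mu)-v'(\mu')\le\Omega_L(\mathcal W(\mu,\mu'))+\frac{\delta}{1-\beta},\tag{7}$$

$$G_v(\nu)-G_{v'}(\nu')\le\omega_L(\mathcal W(\nu,\nu'))+\frac{\beta\delta}{1-\beta}.\tag{8}$$

Our first application compares $\mathcal C^\star$ with $\mathcal C_L$.

**Theorem 5 (Consistency, with a rate).** *Take $r>0$ and a finite $r$-net of $Z$. Let $m$ be the largest number of net points in an open ball of radius $2r$. Then*

$$g_L\le\frac{\omega_0(4r)}{1-\beta}\qquad\text{whenever}\quad L\ge\frac{2m\operatorname{diam}A}{r}.\tag{9}$$

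*In particular, $V_L\uparrow V^\star$ uniformly as $L\to\infty$. If $\mathcal X$ is finite, or is a subset of a finite-dimensional normed space, then $g_L=O(L^{-\alpha_0})$.*

Lemma 4 and Theorem 5 are proved in Appendices B and C.

## 4 FINITE-NET MEAN-FIELD Q-LEARNING

Fix $L\ge0$, a finite $\epsilon_\mu$-net $\mathcal R_\mu\subset\mathcal S$ for $\mathcal W$, and a finite $\epsilon_\pi$-net $\mathcal R_\pi\subset\mathcal K_L$ for $d_\infty$. Let $\Pi_\mu$ and $\Pi_\pi$ be Borel nearest-point maps onto them. A *table* is a real function $q$ on $\mathcal R:=\mathcal R_\mu\times\mathcal R_\pi$. It extends to $\mathcal S\times\mathcal K_L$ by $[\Gamma q](\mu,\pi):=q(\Pi_\mu\mu,\Pi_\pi\pi)$. The operator

$$[\mathcal B_{\mathcal R}q](\mu,\pi):=\bar f(\mu\otimes\pi)+\beta\,\mathbb E\max_{\pi'\in\mathcal R_\pi}q\big(\Pi_\mu\bar F(\mu\otimes\pi,\epsilon^0),\pi'\big)\tag{10}$$

contracts the sup norm on tables by the factor $\beta$. Let $Q_{\mathcal R}$ be its fixed point.

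**Algorithm 1** (Anonymous, 2026). Fix a table $Q_0$ and step sizes $(\eta_k)_{k\ge0}$. At each time $n\ge0$:

1. Select an entry $s_n=(\mu_n,\pi_n)\in\mathcal R$. Let $k_n$ be the number of its earlier selections.
2. Query the oracle to form $Y_n:=\bar f(\mu_n\otimes\pi_n)+\beta\max_{\pi'\in\mathcal R_\pi}Q_n\big(\Pi_\mu\bar F(\mu_n\otimes\pi_n,\epsilon^0_{n+1}),\pi'\big)$.
3. Set $Q_{n+1}(s_n):=(1-\eta_{k_n})Q_n(s_n)+\eta_{k_n}Y_n$, and $Q_{n+1}:=Q_n$ elsewhere.

Let $\mathcal F_n$ denote the history up to and including the selection of $s_n$.

**Theorem 6 (Main theorem; Anonymous, 2026, Theorem 9).** *Suppose that $\epsilon^0_{n+1}$ has conditional law $\varrho^0$ given $\mathcal F_n$, and that almost surely each entry is selected infinitely often. Let $\eta_k\in[0,1]$ satisfy $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^2<\infty$. Then $Q_n\to Q_{\mathcal R}$ almost surely. Moreover, with*

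$$e_{\mathcal R}:=\frac{\beta\big(C_{V,L}\epsilon_\mu^{\alpha_L}+C_{Q,L}\epsilon_\pi^{\alpha_L}\big)}{1-\beta},\qquad E_{\mathcal R}:=e_{\mathcal R}+C_{Q,L}(\epsilon_\mu+\epsilon_\pi)^{\alpha_L},$$

*we have*

$$\max_{\mathcal R}|Q_{\mathcal R}-Q_L|\le e_{\mathcal R},\tag{11}$$

$$\sup_{\mathcal S\times\mathcal K_L}|\Gamma Q_{\mathcal R}-Q_L|\le E_{\mathcal R},\tag{12}$$

$$\limsup_{n\to\infty}\ \sup_{\mathcal S\times\mathcal K_L}|\Gamma Q_n-Q^\star|\le E_{\mathcal R}+\beta g_L\quad\text{almost surely}.\tag{13}$$

The same comparison gives the greedy-policy bound of Anonymous (2026, Corollary 10).

**Corollary 7 (Greedy policy).** *Let $\pi_{\mathcal R}(\mu)$ maximise $Q_{\mathcal R}(\Pi_\mu\mu,\cdot)$, with ties broken by a fixed order, and let $V^{\pi_{\mathcal R}}$ be its discounted return. Put*

$$\eta_{\mathcal R}:=2e_{\mathcal R}+C_{Q,L}(\epsilon_\mu^{\alpha_L}+\epsilon_\pi^{\alpha_L})+C_{V,L}\epsilon_\mu^{\alpha_L}.$$

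*Then $Q_L(\mu,\pi_{\mathcal R}(\mu))\ge V_L(\mu)-\eta_{\mathcal R}$ for all $\mu$, and $V^\star-V^{\pi_{\mathcal R}}\le g_L+\eta_{\mathcal R}/(1-\beta)$.*

Both results are proved in Appendix D.

## 5 CONCLUSION AND LIMITATIONS

The full problem, its Lipschitz restriction and the finite table are three menus for one Bellman equation. Bounding the gap between two of them amounts to naming a partner for each action. Nearest neighbours give the discretisation error, and a smoothed kernel gives the restriction error.

Like the original theorem, Theorem 6 is asymptotic and takes the nets and the oracle as given. We work with the Bellman characterisation of $V^\star$. Its identification with the open-loop control value (Mekkaoui and Pham, 2026) is neither used nor reproved. We do not revisit the existence of optimal feedbacks, the covering bounds, or the finite-population transfer of Anonymous (2026), none of which enters the main theorem. We do not claim that the rate in Theorem 5 is sharp.

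## A COUPLING AND BELLMAN DETAILS

We use two standard facts about laws $p,p'$ on a compact metric space (Villani, 2009). An optimal coupling exists, and $\mathcal W(p,p')$ is the supremum of $\int\phi\,\mathrm d(p-p')$ over 1-Lipschitz functions $\phi$.

### A.1 COUPLING ESTIMATES

**Lemma 8 (One-step estimates).** *For joint laws $\nu,\nu'$ and every $e^0$,*

$$|\bar f(\nu)-\bar f(\nu')|\le c_0\mathcal W(\nu,\nu'),\qquad \mathcal W\big(\bar F(\nu,e^0),\bar F(\nu',e^0)\big)\le K_0\mathcal W(\nu,\nu').\tag{14}$$

*For $\mu,\mu'\in\mathcal S$ and $\pi,\pi'\in\mathcal K_L$,*

$$\mathcal W(\mu\otimes\pi,\mu'\otimes\pi')\le(1+L)\mathcal W(\mu,\mu')+d_\infty(\pi,\pi').\tag{15}$$

*Proof.* Couple $\nu$ and $\nu'$ optimally and give both sides the same noise $e$. The quantity $D$ in Assumption 1 then has mean $2\mathcal W(\nu,\nu')$, and the mean distance between the labels is at most $\mathcal W(\nu,\nu')$. This gives (14).

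If $\phi$ is 1-Lipschitz on $Z\times A$, then $z\mapsto\int\phi(z,a)\pi(z)(\mathrm da)$ is $(1+L)$-Lipschitz. Replacing $\pi$ by $\pi'$ changes this function by at most $d_\infty(\pi,\pi')$. Duality gives (15). □

**Lemma 9 (Lipschitz partner).** *Let $r,m,L$ be as in (9). For all $\mu,\mu'\in\mathcal S$ and $\pi\in\mathcal K$, there is $\pi'\in\mathcal K_L$ with*

$$\mathcal W(\mu\otimes\pi,\mu'\otimes\pi')\le\mathcal W(\mu,\mu')+4r.$$

*Proof.* Let $(z_j)$ be the net. Put $b_j(z):=(2r-\rho(z,z_j))_+$, $b:=\sum_jb_j\ge r$, and $\psi_j:=b_j/b$.

Let $(\zeta,\zeta')$ be an optimal coupling of $\mu$ and $\mu'$. Given this pair, independently draw an action $a\sim\pi(\zeta)$ and an index $J$ with probabilities $\psi_j(\zeta')$. Let $\theta_j$ be the law of $a$ given $J=j$, chosen arbitrarily if this event is null. Define

$$\pi'(z):=\sum_j\psi_j(z)\theta_j.$$

Now draw $\zeta''$ from the law of $\zeta'$ given $J$, conditionally independently of $(\zeta,\zeta',a)$. The triple $(\zeta'',J,a)$ has law $\mu'(\mathrm dz)\psi_j(z)\theta_j(\mathrm da)$. Thus $(\zeta'',a)\sim\mu'\otimes\pi'$, while $(\zeta,a)\sim\mu\otimes\pi$. Both $\zeta'$ and $\zeta''$ lie within $2r$ of $z_J$, so this coupling costs $\mathbb E\rho(\zeta,\zeta'')\le\mathcal W(\mu,\mu')+4r$.

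It remains to check the Lipschitz constant. Each $b_j$ is 1-Lipschitz, and at most $2m$ of them are nonzero at $z$ or $z'$. Hence

$$\sum_j|\psi_j(z)-\psi_j(z')|\le\frac{\sum_j|b_j(z)-b_j(z')|+|b(z)-b(z')|}{b(z)}\le\frac{4m}{r}\rho(z,z').$$

The distance $\mathcal W(\pi'(z),\pi'(z'))$ is at most $\frac12\operatorname{diam}A$ times the left side, so $\pi'\in\mathcal K_L$. □

### A.2 PROOF OF PROPOSITION 3

*Proof.* Let $\mathcal C$ be either menu and put $[\mathcal Tv](\mu):=\sup_{\nu\in\mathcal C(\mu)}G_v(\nu)$. For $\mu\ne\mu'$, each element of $\mathcal C(\mu)$ is within $\kappa\mathcal W(\mu,\mu')$ of an element of $\mathcal C(\mu')$. For $\mathcal C_L$, (15) gives this with $\kappa=1+L$. For $\mathcal C^\star$, Lemma 9 with $4r=\mathcal W(\mu,\mu')$ gives it with $\kappa=2$.

If $v$ is bounded and uniformly continuous, then so is $G_v$ by (14), and hence so is $\mathcal Tv$. Since $\|\mathcal Tv-\mathcal Tv'\|_\infty\le\beta\|v-v'\|_\infty$, the iterates $\mathcal T^n0$ converge uniformly to a solution. The same inequality gives uniqueness among bounded Borel functions. Finally, $\mathcal Tv$ increases with $v$ and with the menu, so the iterates and their limits are ordered as claimed. □

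## B PROOF OF THE COMPARISON LEMMA

*Proof of Lemma 4.* Since $v$ and $v'$ are bounded, the number

$$M:=\sup_{\mu,\mu'\in\mathcal S}\big\{v(\mu)-v'(\mu')-\Omega_L(\mathcal W(\mu,\mu'))\big\}$$

is finite. For any joint laws $\nu,\nu'$ at distance $w$, (1) and (14) give

$$G_v(\nu)-G_{v'}(\nu')\le c_0w+\beta\big(\Omega_L(K_0w)+M\big)=\omega_L(w)+\beta M.\tag{16}$$

Apply this to $\nu\in\mathcal C(\mu)$ and its partner $\nu'\in\mathcal C'(\mu')$. By (6) and $G_{v'}(\nu')\le v'(\mu')$,

$$G_v(\nu)-v'(\mu')-\Omega_L(\mathcal W(\mu,\mu'))\le\delta+\beta M.$$

The supremum of the left side over $\nu\in\mathcal C(\mu)$ and $\mu,\mu'$ is $M$. Hence $M\le\delta/(1-\beta)$, which is (7), and (16) gives (8). □

## C PROOF OF CONSISTENCY

*Proof of Theorem 5.* Apply Lemma 4 to $\mathcal C^\star$ and $\mathcal C_L$ with the penalties $\Omega_0$ and $\omega_0$. By (4), the partners from Lemma 9 satisfy (6) with $\delta=\omega_0(4r)$. Taking $\mu=\mu'$ in (7) gives (9). Since $r>0$ is arbitrary, $g_L\to0$.

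Under the last hypothesis of the theorem, $Z$ embeds isometrically in a normed space of some finite dimension $k$. Use a maximal $r$-separated subset of $Z$ as the net. Comparing volumes of balls of radii $r/2$ and $5r/2$ gives $m\le5^k$. We may therefore take $r=2\cdot5^k\Delta_A/L$, and (5) gives $\omega_0(4r)=O(L^{-\alpha_0})$. □

## D PROOFS FOR FINITE-NET Q-LEARNING

### D.1 ALMOST-SURE CONVERGENCE

*Proof of the convergence in Theorem 6.* Put $B:=\max\{\|Q_0\|_\infty,\|f\|_\infty/(1-\beta)\}$. By induction, $\|Q_n\|_\infty\le B$ and $|Y_n|\le B$. In particular, $\ell:=\limsup_n\|Q_n-Q_{\mathcal R}\|_\infty$ is finite.

Fix an entry $s$ and set

$$\gamma_n:=\eta_{k_n}\mathbf 1_{\{s_n=s\}},\qquad \xi_n:=Y_n-[\mathcal B_{\mathcal R}Q_n](s_n).$$

Then $\gamma_n$ is $\mathcal F_n$-measurable, $\sum_n\gamma_n^2\le\sum_k\eta_k^2$, and $\sum_n\gamma_n=\infty$ almost surely. Also $|\xi_n|\le2B$ and $\mathbb E[\xi_n\mid\mathcal F_n]=0$. The partial sums of $\sum_n\gamma_n\xi_n$ therefore form an $L^2$-bounded martingale, and every such martingale converges almost surely. So the tails $\tau_n:=\sum_{i\ge n}\gamma_i\xi_i$ tend to $0$ almost surely.

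Adding the tail cancels the noise: $x_n:=Q_n(s)-Q_{\mathcal R}(s)+\tau_n$ satisfies

$$x_{n+1}=(1-\gamma_n)x_n+\gamma_ny_n,\qquad y_n:=[\mathcal B_{\mathcal R}Q_n](s)-Q_{\mathcal R}(s)+\tau_n.$$

By contraction, $\limsup_n|y_n|\le\beta\ell$. Thus, for any $h>\beta\ell$ and all large $n$,

$$(|x_{n+1}|-h)_+\le(1-\gamma_n)(|x_n|-h)_+.$$

Since $\sum_n\gamma_n=\infty$, it follows that $\limsup_n|x_n|\le h$. Letting $h\downarrow\beta\ell$ and maximising over the finitely many entries gives $\ell\le\beta\ell$. Hence $\ell=0$ almost surely. □

### D.2 PROJECTION BIAS

*Proof of (11)–(13).* We may assume $\epsilon_\mu\le\Delta$ and $\epsilon_\pi\le\operatorname{diam}A$, since capping the radii keeps them valid and only lowers the bounds. Define

$$v_{\mathcal R}(\mu):=\max_{\pi\in\mathcal R_\pi}Q_{\mathcal R}(\Pi_\mu\mu,\pi),\qquad \mathcal C_{\mathcal R}(\mu):=\{(\Pi_\mu\mu)\otimes\pi:\pi\in\mathcal R_\pi\}.$$

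The fixed-point equation for (10) says that $Q_{\mathcal R}(\mu,\pi)=G_{v_{\mathcal R}}(\mu\otimes\pi)$ on $\mathcal R$. Hence the bounded Borel function $v_{\mathcal R}$ solves $\mathcal C_{\mathcal R}$.

Put $\delta:=C_{V,L}\epsilon_\mu^{\alpha_L}+C_{Q,L}\epsilon_\pi^{\alpha_L}$, so that $e_{\mathcal R}=\beta\delta/(1-\beta)$. Suppose that $\pi\in\mathcal R_\pi$ and $\pi'\in\mathcal K_L$ satisfy $d_\infty(\pi,\pi')\le\epsilon_\pi$. By (15) and (4), followed by subadditivity and (5),

$$\begin{aligned}\omega_L\big(\mathcal W((\Pi_\mu\mu)\otimes\pi,\ \mu'\otimes\pi')\big)&\le\Omega_L\big(\mathcal W(\Pi_\mu\mu,\mu')\big)+\omega_L(\epsilon_\pi)\\&\le\Omega_L(\mathcal W(\mu,\mu'))+\delta.\end{aligned}$$

Every $\pi\in\mathcal R_\pi$ belongs to such a pair, with $\pi'=\pi$. So does every $\pi'\in\mathcal K_L$, with $\pi=\Pi_\pi\pi'$. Lemma 4 therefore applies to $\mathcal C_{\mathcal R}$ and $\mathcal C_L$ in both orders. By (8), (15) and (5),

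$$|Q_{\mathcal R}(\mu,\pi)-Q_L(\mu',\pi')|\le e_{\mathcal R}+C_{Q,L}\big(\mathcal W(\mu,\mu')+d_\infty(\pi,\pi')\big)^{\alpha_L}\tag{17}$$

for all $(\mu,\pi)\in\mathcal R$ and $(\mu',\pi')\in\mathcal S\times\mathcal K_L$.

Taking the two pairs equal gives (11). Taking $(\mu,\pi)=(\Pi_\mu\mu',\Pi_\pi\pi')$ gives (12). Finally, (13) follows from (12), (2) and $Q_n\to Q_{\mathcal R}$. □

### D.3 THE GREEDY POLICY

*Proof of Corollary 7.* In the comparison just made, (7) gives $V_L\le v_{\mathcal R}+\delta+e_{\mathcal R}$. By (17),

$$v_{\mathcal R}(\mu)=Q_{\mathcal R}(\Pi_\mu\mu,\pi_{\mathcal R}(\mu))\le Q_L(\mu,\pi_{\mathcal R}(\mu))+e_{\mathcal R}+C_{Q,L}\epsilon_\mu^{\alpha_L}.$$

Together these prove the first claim. Iterating that claim along the trajectory of $\pi_{\mathcal R}$ yields $V_L\le V^{\pi_{\mathcal R}}+\eta_{\mathcal R}/(1-\beta)$. The second claim follows from $V^\star\le V_L+g_L$. □

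## E EXPLICIT CONSTANTS

The proofs above hold for every pair with $\Omega_L(r)\le C_{V,L}r^{\alpha_L}$. We check that the pairs of Anonymous (2026) qualify. Write $c,K,\alpha$ for $c_L,K_L,\alpha_L$.

| Case | $\alpha$ | $C_{V,L}$ |
|---|---|---|
| $\beta K<1$ | $1$ | $c/(1-\beta K)$ |
| $\beta K>1$ | $\log(1/\beta)/\log K$ | $c\Delta^{1-\alpha}\big(\frac{K}{\beta K-1}+\frac1{1-\beta}\big)$ |
| $\beta K=1$ | any value in $(0,1)$ | $c\Delta^{1-\alpha}\big(1+\frac{1}{\mathrm e(1-\alpha)\log K}+\frac1{1-\beta}\big)$ |

For the first row, drop the cap $\Delta$ in (3). In the other rows, the case $r\ge\Delta$ follows from $\Omega_L\le c\Delta/(1-\beta)$. So let $x:=r/\Delta\in(0,1)$ and choose the integer $n$ with $1\le K^nx<K$. Then $\beta^n\le x^\alpha$, and

$$\frac{\Omega_L(r)}{c\Delta}\le x\sum_{t<n}(\beta K)^t+\frac{x^\alpha}{1-\beta}.$$

If $\beta K>1$, the first term is at most $xK^n\beta^n/(\beta K-1)\le Kx^\alpha/(\beta K-1)$. If $\beta K=1$, it equals $nx\le x+x\log(1/x)/\log K$, and we conclude with $x\le x^\alpha$ and $x^{1-\alpha}\log(1/x)\le1/(\mathrm e(1-\alpha))$.

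## F DEPENDENCY MAP

Lemma 8 gives Lemma 4, and these two give the bias bounds in Appendix D.2. Appendix D.1 uses only boundedness, contraction and martingale convergence. Together, Appendices D.1 and D.2 prove the main theorem. Lemma 9 is needed only to construct $V^\star$ and to prove Theorem 5.
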